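# Reachability at the Input of a Parameterized Ring with Free Changeover: Decidability, and Ackermannian Cutoffs for One Segment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Supply lines, transport routes and hardware pipelines are often built by repeating one component an unspecified number of times. Zibaeenejad and Thistle showed that, under assumptions based on weak invariant simulation, the circular waits of such *parameterized-chain networks* can be found from an instance with three subprocesses per segment. Their assumptions guarantee service to every subprocess of an isolated cycle except one, the input subprocess. We ask which states this subprocess can reach, and how large an instance is needed to see them. Under one further local condition, *free changeover*, reachability in some instance of the cycle is decidable for any number of segments. If the cycle consists of the input subprocess and one segment, it is decidable in exponential time, and it is NP-complete when every delivery must be replenished. Nevertheless, the smallest such ring that reaches the state can have Ackermannian length, and it never has more than Ackermannian length. Without free changeover the problem is undecidable. As an illustration, we analyze a line of eight-state stations that can complete a four-part order only if it has at least $3\cdot2^{95}-1$ stations.

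## I. Introduction

A *parameterized network* describes all the systems obtained by varying the number of copies of a subprocess. Engineers commonly examine such a family through a small testbed. This is justified when the property of interest has a small *cutoff*, that is, a size by which every possible violation has appeared.

Verification of parameterized networks is undecidable in general, even for rings [1], [2]. Rings that pass a valueless token have constant cutoffs for several classes of properties [3]. More recently, the authors of [4] decide safety on trees by bounding either the depth or the number of alternations between upward and downward synchronizations. Neither quantity is bounded in the networks studied here.

In the control literature, Zibaeenejad and Thistle used *weak invariant simulation* to obtain a deadlock analysis for rings [5], and then for Parameterized-Chain Networks (PCN) [6]. Their dependency graph is computed from the smallest instance. The analysis rests on Lemma 1 of [6]: in an isolated cycle $G_1,\dots,G_N$, every request of $G_i$ to its predecessor can eventually be served, for $1<i\le N$.

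That lemma omits the link that closes the cycle. The input subprocess $G_1$ is the ultimate supplier of all the others, and it may have to abandon a sequence of its own requests in order to supply them. In this paper we ask when the input subprocess can itself be served. Precisely, is a given state of $G_1$ reachable in some instance, and how large is the first such instance?

We show that the assumptions of [6] leave this problem undecidable. We therefore add the condition of *free changeover*: switching from one possible delivery to another consumes no supplies. The problem is then solvable in polynomial time for each instance, and it is decidable for cycles with any number of segments. For a ring consisting of $G_1$ and one segment, it is decidable in exponential time, and NP-complete if every delivery must be replenished. For these rings the cutoff has Ackermannian upper and lower bounds. The lower bound holds in the NP-complete case, and also in a deadlock-free PCN that meets every assumption of [6]. We further show that if the input subprocess is not required to be an inexhaustible source, the smallest deadlock-free ring can have Ackermannian length.

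Our lower bounds use the hydra morphism of Dison and Riley [7], who proved that it produces Ackermannian battles. For the associated groups, [8] gives polynomial-time algorithms despite this growth. Those works concern one family of morphisms, whereas our upper bounds cover arbitrary nondeterministic substitutions with feedback around a ring. Our capacity functions resemble the summary functions of one-dimensional pushdown vector addition systems [9]. They also involve resets, which make coverability undecidable for those systems in general [10]. We borrow acceleration from [11], a pruned search tree from [12], and an encoding by primes from [13].

Section II fixes notation. Section III gives the model and a running example. Section IV develops the analysis, Section V proves the main results, and Section VI concludes. Intermediate results are proved in the appendix.

## II. Preliminaries

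### A. Discrete event systems basics

A subprocess is a finite nondeterministic generator $G=(X,\Sigma,\xi,x^0)$, with $\xi:X\times\Sigma\to2^X$. In a synchronous product, an event is executed jointly by all subprocesses whose alphabets contain it. An event that belongs to only one alphabet is *local*. A *run* is a path of the product. A *total deadlock* is a reachable state of the product with no enabled event.

### B. Weak invariant simulation

**Definition 1.** [5], [6] A relation between the states of $G$ and $G'$ is a *weak invariant simulation* of $G'$ by $G$ with respect to $\hat\Sigma$ if, for every related pair $(x,y)$:

- every path from $y$ has the same projection on $\hat\Sigma$ as some path from $x$;
- any two paths from $x$ and $y$ with the same projection end in related states.

### C. Fast-growing functions and subsequences

Write $F^{(k)}$ for the $k$-th iterate of $F$. Put
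$$F_0(t)=t+1,\qquad F_{j+1}(t)=F_j^{(t+1)}(t),\qquad \mathrm{Ack}(n)=F_n(n).$$
The function $\mathrm{Ack}$ eventually exceeds every primitive recursive function.

We also use Higman's lemma [14]. In any infinite sequence of $k$-tuples of strings over a finite alphabet, some tuple is componentwise a subsequence of a later one.

## III. The network model

### A. An illustrative example: supply line

A depot supplies the first of $M$ stations. Each station supplies the next, and the last one supplies the depot. Parts come in grades $a_0,\dots,a_k$. An idle station can hand over any part $a$. To become idle again it must obtain, in order, the parts $\mu(a)$, where
$$\mu(a_0)=a_0,\qquad \mu(a_j)=a_{j-1}a_j\quad(j\ge1).$$
This is the mirror image of the morphism in [7].

The idle depot hands over any part at no cost. It may also open the order $a_ka_0^t$ with the last station. It supplies nothing while the order is open, but it may cancel the order at any time. The depot can always move, so no instance deadlocks. We will determine the lengths $M$ for which the order can be completed.

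### B. Parameterized rings

A *ring* is a product $G_1\|\cdots\|G_N$, $N\ge3$, in which only cyclic neighbors share events and no event belongs to three subprocesses. We identify $G_{N+1}$ with the *input subprocess* $G_1$. *Link $i$* has alphabet $A_i=\Sigma_i\cap\Sigma_{i+1}$. Its events are the *deliveries* of $G_i$ and the *requests* of $G_{i+1}$. The *demand* of a path of a subprocess is its string of requests. A path is *quiet* if it contains no delivery.

In a *parameterized ring*, each node other than $G_1$ is either a distinguished subprocess or a template. An instance replaces each template by a segment of three or more copies. The requests and deliveries of a template have the same names, up to the index of the link. A *single-segment ring* consists of $G_1$ and one template.

### C. Assumptions on a ring

We keep the numbering of [6]. The assumptions apply to every instance.

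1. Every subprocess is strongly connected.
2. Each delivery $a$ of $G_i$ is enabled at exactly one state $\chi(a)$ of $G_i$.
3. The initial states of $G_i$ and $G_{i+1}$ are related by a weak invariant simulation of $G_{i+1}$ by $G_i$ with respect to $A_i$.
4. No state of $G_1$ enables both a request and a delivery.
5. All reachable pairs of $G_1\|G_2$ lie in a weak invariant simulation of $G_2$ by $G_1$ with respect to all shared events of $G_1$.
6. For a node of a PCN with several successors, (3) also holds, for each successor, with respect to the set of all deliveries of that node.

Assumption (6) is vacuous in a ring. We add *free changeover*:

7. For $i\ge2$, if a quiet path of $G_i$ leads from $\chi(a)$ to $\chi(b)$, then so does a path of local events.

The route spaces in the traffic network of [6] satisfy (7), since an occupied space can only pass its car on.

Suppose that, in a reachable state of the ring, $G_{i+1}$ enables a request $a$. Definition 1 gives two consequences of (3) and (5).

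- (3′) $G_i$ has a quiet path from its current state to $\chi(a)$.
- (5′) If $i=1$, this path can be chosen to consist of local events.

We call a ring *admissible* if it satisfies (2), (3′), (5′) and (7). Our upper bounds use nothing more. The *input reachability problem* asks whether a given state $x^\star$ of $G_1$ is reachable in some instance of a parameterized ring.

**Remark 1.** An isolated cycle of a PCN is obtained from a simple circuit by erasing the transitions shared with subprocesses outside it. Under (1)–(6) it satisfies (2), (3′) and (5′); at a node with several successors, (3′) follows from (6). It is therefore admissible whenever (7) holds.

### D. Two building blocks

The *template of a morphism* $\mu$ has an initial state $o$. For each letter $a$ it has a separate cycle through $o$, which delivers $a$ and then requests $\mu(a)$.

An input subprocess is *standard* if it has the following properties.

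- Its initial state $r$ enables all deliveries and no request, and every state is reachable from $r$.
- Every other state enables no delivery and has a local transition to $r$.
- The state $x^\star\ne r$ has a self-loop for every request. (This only ensures that every shared event appears in both subprocesses.)

A ring built from these two blocks satisfies (1)–(5) and (7), with the universal relation serving as each simulation. The supply line is such a ring: a local transition leads from $r$ to a path with demand $a_ka_0^t$ that ends in $x^\star$, and deliveries are self-loops at $r$.

## IV. The reachability analysis

### A. Capacity

Call the states $\chi(a)$ *ready*. The *targets* of a delivery $a$ of $G_i$ are the states in $\xi_i(\chi(a),a)$. For a state $y$ of $G_i$, $i\ge2$, let $\rho(y)$ be the set of demands of quiet paths from $y$ to a ready state. Let $\sigma(a)$ be the union of the sets $\rho(y)$ over the targets $y$ of $a$.

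While $G_1$ delivers nothing, a subprocess that cannot become ready cuts off everything upstream of it. What matters at link $i$ is then the number $s$ of consecutive ready subprocesses $G_i,G_{i-1},\dots$. The next definition gives the largest such number that can be restored after a request. The value $-1$ means refusal.

**Definition 2.** For $a\in A_i$, define $g^i_a$ on $\{-1,\dots,i-1\}$ by
$$g^i_a(-1)=g^i_a(0)=-1,\qquad g^i_a(s+1)=1+g^{i-1}_{\sigma(a)}(s)\quad(s\ge0).\tag{8}$$
For a string $w$, the function $g_w$ applies the functions of its letters from left to right. For a set $L$ of strings, $g_L=\max_{w\in L}g_w$. An empty maximum is always $-1$. For a state $y$ of $G_i$, put
$$h_y(-1)=-1,\qquad h_y(s)=1+g^{i-1}_{\rho(y)}(s)\quad(s\ge0).$$
The *capacities* of a global state $x$ are $c_1(x)=0$ and $c_i(x)=h_{x_i}(c_{i-1}(x))$.

By induction, all these functions are nondecreasing, and $g^i_a(s)\le s$. Hence **deleting letters from $w$ never decreases $g_w$**. In particular, the maxima over $\rho(y)$ and $\sigma(a)$ are attained on demands of simple paths.

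### B. Lineages and plans

A delivery of $G_1$ can be traced around the ring, either to an earlier request of $G_1$ or to the start of the run. To treat both cases together, we give each link a fictitious event $\bot$, whose only target is the initial state.

**Definition 3.** A *descent* of $G_i$, $i\ge2$, is a triple $(b,b',y)$ such that some quiet path from a target of $b$ ends with the request $b'$ and in the state $y$. The triple $(\bot,\bot,x_i^0)$ is also a descent. A *lineage* from $e_N$ to $e_1$ is a sequence of descents $(e_i,e_{i-1},y_i)$ of $G_i$, for $i=N,\dots,2$. Its *value* is $h_{y_N}(\cdots h_{y_2}(0))$.

Put $\kappa_1(b,a)=0$ if $b=a$, and $\kappa_1(b,a)=-1$ otherwise. For $i\ge2$, put
$$\kappa_i(b,a)=\max\{h_y(\kappa_{i-1}(b',a)):(b,b',y)\text{ is a descent of }G_i\}.\tag{9}$$
Thus $\kappa_N(b,a)$ is the largest value of a lineage from $b$ to $a$.

**Definition 4.** A *plan* for $x^\star$ is a sequence of *rounds* $(b_j,a_j,\pi_j)$, $0\le j\le m$, such that:

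- $b_0=\bot$, and each $a_j$ belongs to $A_1\cup\{\bot\}$;
- $\pi_j$ is a quiet path of $G_1$ from a target of $a_j$;
- $\pi_j$ ends with the request $b_{j+1}$ if $j<m$, and $\pi_m$ ends in $x^\star$.

Write $w_j$ for the demand of $\pi_j$. The plan is *feasible* in a ring if
$$g^N_{w_j}(\kappa_N(b_j,a_j))\ge0\qquad\text{for all }j.\tag{10}$$

A plan is *short* if the $b_j$ are distinct and each $\pi_j$ has at most $|X_1|$ transitions. Any feasible plan can be made short, and stays feasible, by deleting rounds and removing loops from paths.

### C. The limit graph

Consider a single-segment ring with link alphabet $A$ and segment length $M=N-1$. Let $n$ be the total number of states, events and transitions of $G_1$ and the template. Here $g^i_a(s)$ does not depend on $i$, and we write it as $\gamma_a(s)$. The template is *replenishing* if no $\sigma(a)$ contains the empty string $\epsilon$.

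Let $p=1$ for a replenishing template, and $p=n!$ otherwise. Put $\theta(\ell)=(\ell+1)(n+\ell)$ and
$$D=(n+1)p,\quad T=\theta(D+1)+D,\quad K=T+D,\quad M_0=(n+1)(K+2).$$

Extend $\gamma_w$ and $h_y$ to an infinite argument $\omega$ by taking suprema. This extension respects composition. By Proposition 3, each $\gamma_a(\omega)$ is either $\omega$ or less than $T$. Hence each $h_y(\omega)$ is either $\omega$ or at most $T$.

**Definition 5.** The *limit graph* has nodes $(b,s)$, with $b\in A\cup\{\bot\}$ and $s\in\{0,\dots,K,\omega\}$. Each descent $(b,b',y)$ gives arcs from $(b',s)$ to $(b,h_y(s))$, where the value $K+1$ is replaced by $\omega$. A plan is *$M$-plausible* if, for every $j$, some walk of length $M$ leads from $(a_j,0)$ to a node $(b_j,s)$ with $\gamma_{w_j}(s)\ge0$.

The limit graph has at most $M_0$ nodes. By monotonicity, a plan that is feasible at length $M$ is $M$-plausible.

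## V. Main results

We first treat a fixed ring (Theorem 1), then single-segment rings (Theorems 2 and 3), and finally general parameterized rings (Theorem 4).

**Theorem 1.** In an admissible ring, $x^\star$ is reachable if and only if it has a feasible plan. This can be checked in time polynomial in the sum of the sizes of the subprocesses.

*Proof.* (*If*) We execute the rounds in turn. Round $0$ starts in the initial state, and round $j>0$ starts just after the event $b_j$. Choose a lineage $(e_i,e_{i-1},y_i)$ from $b_j$ to $a_j$ of maximal value.

For $i=N,\dots,2$, let $G_i$ follow the quiet path of its descent, using Lemma 2(a). A descent $(\bot,\bot,x_i^0)$ requires no move. The path must begin at a particular target of $e_i$. If $e_i=\bot$, nothing has moved yet, so it does. Otherwise $e_i$ is the latest event, and by (2) we may let that event lead $G_i$ to the required target. In the same way, we let $a_j$ lead $G_1$ to the first state of $\pi_j$.

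Now $G_i$ is in state $y_i$ for every $i\ge2$, so $c_N=\kappa_N(b_j,a_j)$. By (10) and Lemma 2(b), $G_1$ can follow $\pi_j$.

(*Only if*) We show, by induction on the length of a run from the initial state, that some feasible plan has as its last path the path taken by $G_1$ since its last delivery.

Let $e_1$ be that delivery, at time $\tau_1$. For $i\ge2$, let $e_i$ be the last delivery of $G_i$ before time $\tau_{i-1}$, at time $\tau_i$. Whenever no such delivery exists, take $e_i=\bot$ and $\tau_i=0$. Let $y_i$ be the state of $G_i$ just after time $\tau_{i-1}$. The triples $(e_i,e_{i-1},y_i)$ form a lineage. Put $s_1=0$ and $s_i=h_{y_i}(s_{i-1})$.

Let $v_i$ be the string executed on link $i$ after time $\tau_i$, so that $v_1=\epsilon$. The path of $G_i$ after time $\tau_{i-1}$ starts in $y_i$, has demand $v_{i-1}$, and delivers $v_i$. Lemma 1 therefore gives $g^i_{v_i}(s_i)\ge0$ for all $i$, by induction on $i$.

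The demand $w$ of the last path $\pi$ of $G_1$ is a suffix of $v_N$. Hence $g^N_w(\kappa_N(e_N,e_1))\ge0$. If $e_N=\bot$, the round $(e_N,e_1,\pi)$ is itself a feasible plan. Otherwise, append this round to the plan obtained for the first $\tau_N$ events.

For the time bound, compute (8) and (9) link by link. Each maximum is found by searching the product of $G_i$ with $\{-1,\dots,N\}$. The same search in $G_1$ finds the pairs $(b_j,b_{j+1})$, and the final rounds, that (10) permits. What remains is graph reachability on $A_N\cup\{\bot\}$. □

**Theorem 2.** Consider input reachability for admissible single-segment rings of size $n$.

(a) The problem is decidable in time $2^{O(n^2\log n)}$.

(b) For replenishing templates it is NP-complete. Hardness holds for rings satisfying (1)–(5) and (7).

(c) There is an absolute constant $C$ such that, if $x^\star$ is reachable in some instance, then it is reachable in an instance with $M\le\mathrm{Ack}(Cn)$.

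*Proof.* Put $M_1=M_0+M_0^{n+1}$. We claim that $x^\star$ is reachable in some instance if and only if some short plan is

- feasible at a length $M$ with $3\le M<M_0$, or
- $M$-plausible for some $M$ with $M_0\le M<M_1$.

Sufficiency follows from Theorem 1 and Lemma 3. Conversely, a short plan that is feasible at a length $M\ge M_0$ is $M$-plausible. Its at most $n+1$ walks form one walk in a product of copies of the limit graph. Removing cycles after the first $M_0$ steps brings the length below $M_1$. This proves the claim.

*Part (a).* The limit graph is computable in time polynomial in $K=2^{O(n\log n)}$, by Proposition 3. Both $M_1$ and the number of short plans are $2^{O(n^2\log n)}$. We test all cases.

*Part (b).* Now $K$ and $M_0$ are polynomial in $n$. Guess a short plan, and guess $M<M_1$ in binary. Feasibility for $M<M_0$ is checked directly, and plausibility is checked by repeated squaring of the adjacency matrix. So the problem is in NP.

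For hardness, take a 3-CNF formula with clauses $1,\dots,m$. As in [13], let $M$ encode the assignment in which variable $i$ is true exactly when the $i$-th prime divides $M$. Every assignment is encoded by some $M\ge3$. The truth of clause $j$ depends only on $M$ modulo the product $d_j$ of its primes.

Use the letters $(j,k)$, with $k$ taken modulo $d_j$, and the template of the morphism $(j,k)\mapsto(j,k+1)$. The input is standard, with states $r,y_0,\dots,y_m=x^\star$ and a local transition from $r$ to $y_0$. The request $(j,0)$ leads from $y_{j-1}$ to $r$. The delivery $(j,k)$ leads to $y_j$ if the residue $k$ satisfies clause $j$, and to $r$ otherwise.

A request $(j,0)$ travels around the ring and returns as the delivery $(j,M)$. Hence $x^\star$ is reachable exactly when $M$ satisfies every clause.

*Part (c).* Let $E=M_1!$. By the claim and Lemma 3, $x^\star$ is reachable at a length of at most
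$$M_1+M_1\,M_0!\;F_{3n+1}^{(M_1+1)}(K)\;\le\;2E\,F_{3n+2}(E)\;\le\;F_{3n+3}(E).$$
The number $E$ is doubly exponential in a polynomial in $n$, so $E\le F_3(n+O(1))$. The bound follows. □

The next theorem shows that the cutoff really is Ackermannian. Define
$$f_0(t)=t+1,\qquad f_k(0)=1,\qquad f_k(t+1)=1+f_{k-1}(f_k(t))\quad(k\ge1).$$

**Theorem 3.** Let $k,t\ge1$. There are networks of size $O(k+t)$, each with one replenishing segment of length $M$, that have the following properties.

(a) The first is a single-segment ring satisfying (1)–(5) and (7). No instance has a total deadlock, and $x^\star$ is reachable if and only if $M\ge f_k(t)$.

(b) The second is a PCN satisfying (1)–(6) and the structural assumptions of [6]. No instance has a total deadlock, and $x^\star$ is reachable if and only if $M+2\ge f_k(t)$.

(c) The third is a single-segment ring satisfying (1)–(4) and (7). It has a total deadlock if and only if $M<f_k(t)$.

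Moreover, $f_{m+1}(2m)\ge2\,\mathrm{Ack}(m)$ for $m\ge2$.

*Proof. Part (a).* Take the supply line. By (8), for $s\ge0$ and $j\ge1$,
$$\gamma_{a_0}(s)=s-1,\qquad \gamma_{a_j}(s+1)=1+\gamma_{a_j}(\gamma_{a_{j-1}}(s)).$$
By induction on $j$ and then on $t$, we have $\gamma_{a_j}(s)\ge t$ if and only if $s\ge f_j(t)$. So for $w=a_ka_0^t$,
$$\gamma_w(M)\ge0\iff M\ge f_k(t).$$
The last demand of any plan contains $w$. Every value $\kappa_N(b,a)$ is at most $M$, and $\kappa_N(\bot,\bot)=M$. Theorem 1 gives the result.

*Part (b).* Insert two distinguished stations between the depot and the segment. Give the second one an additional successor, which has one state and is also a predecessor of the depot. Each of the two new links carries one event. These events are self-loops: at $o$ in the station, at the single state of the new subprocess, and at $x^\star$ in the depot.

The depot is now the only node of in-degree two. The only node of out-degree two is not adjacent to it. Assumptions (1)–(6) hold with universal relations. The new events change no state, so part (a) applies with $M+2$ stations.

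*Part (c).* Add a letter $z$ with $\mu(z)=z$, and replace the depot as follows. From its initial state $y_0$, a single path of requests $w$ leads to $r$, with no cancellation. At $r$ there is a local self-loop, and the deliveries $a_j$ are self-loops. The delivery $z$ leads from $r$ to a state that has a self-loop for every request and a local transition to $y_0$. Then (1)–(4) and (7) hold.

No subprocess requests $z$ before it has delivered $z$, so $z$ never occurs. Hence there is no deadlock once $r$ is reached.

Until then, link 1 is unused. The equality case of Lemma 1, applied link by link, shows that $c_N=\gamma_u(M)$ whenever the depot has executed the prefix $u$ of $w$ and has made no delivery. If $M\ge f_k(t)$, Lemma 2(b) completes $w$ from every such state, so there is no deadlock. If $M<f_k(t)$, then $w$ is never completed, because $c_N\ge0$. Each station makes at most two requests per delivery, so every run is finite, and a maximal run ends in a total deadlock.

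Finally, $f_j(t)$ is nondecreasing in both arguments, with $f_1(t)=2t+1$ and $f_2(t)=3\cdot2^t-2$. We show by induction on $j$ that $f_{j+1}(2t)\ge2F_j(t)$ for $t\ge2$. This is clear for $j=0$. For the step, note that $f_{j+2}(t-1)\ge f_2(t-1)\ge2t$. The value $f_{j+2}(2t)$ results from $t+1$ further applications of $1+f_{j+1}$, so it is at least $2F_j^{(t+1)}(t)=2F_{j+1}(t)$. □

The last theorem treats several segments and shows that (7) cannot be dropped.

**Theorem 4.** (a) Input reachability is decidable for admissible parameterized rings with any numbers of segments and distinguished subprocesses.

(b) It is undecidable for single-segment rings that satisfy (1)–(5) but not necessarily (7).

*Proof. Part (a).* There are finitely many short plans, so fix one. Say that a *task* $(b,a,w)$ is *met* at link $i$ if $g^i_w(\kappa_i(b,a))\ge0$. At link 1 this means that $b=a$ and $w=\epsilon$.

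The *successors* of the task through $G_i$ are the tasks $(b',a,w')$ for which $(b,b',y)$ is a descent of $G_i$ and

- $w'=\epsilon$, if $w=\epsilon$;
- $w'\in\rho(y)\sigma(e_1)\cdots\sigma(e_{l-1})$, if $w=e_1\cdots e_l$ with $l\ge1$.

We use only demands of simple paths in each factor, so there are finitely many successors. A task is met at link $i$ if and only if some successor is met at link $i-1$. For $w=\epsilon$ this is (9). Otherwise, the last letter $e_l$ is accepted exactly when the preceding value is at least 1. By (8) and induction on $l$, the value $g^i_{e_1\cdots e_{l-1}}(h_y(s))$ is at least 1 exactly when $g^{i-1}_{\rho(y)\sigma(e_1)\cdots\sigma(e_{l-1})}(s)\ge0$, and it then exceeds the latter value by 1.

Treat three copies in each segment as distinguished, so that the remaining lengths are arbitrary natural numbers. Build a finitely branching tree whose nodes consist of a position in the parameterized ring and a tuple of tasks. The root holds the tasks $(b_j,a_j,w_j)$ at link $N$. A step either passes through one subprocess, replacing every task by a successor, or leaves the current segment. The plan is feasible in some instance if and only if some branch reaches link 1 with all tasks met.

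Prune a node if it has an ancestor at the same position, with the same letters $b_j$, whose strings are subsequences of its own. By Higman's and König's lemmas, the pruned tree is finite.

If the plan is feasible in some instance, take a smallest such instance and a branch of met tasks for it. Suppose this branch is pruned at some node. The subprocesses upstream of that node then also meet the tasks of the ancestor. Deleting the copies between the two nodes gives a smaller instance in which the plan is feasible, a contradiction. So it suffices to search the pruned tree.

*Part (b).* For a map $\varphi:\Gamma^2\to\Gamma$, write $\varphi(z_1\cdots z_m)=\varphi(z_1,z_2)\cdots\varphi(z_{m-1},z_m)$. From a Turing machine one can construct $\varphi$ and letters $B,I,H\in\Gamma$ such that the machine halts on blank tape if and only if some string $\varphi^{(l)}(B^iIB^j)$ ends in $H$. This is the usual cellular simulation. The alphabet $\Gamma$ consists of cell contents, including the head state, and pairs of them. One application of $\varphi$ forms pairs, and the next computes the new middle cell from two overlapping pairs. The letters $B$, $I$ and $H$ are the blank cell, the initial scanned cell and the halting scanned cell.

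Let $A=\Gamma\cup\{\vdash,\#\}$. For $z,z'\in\Gamma$, put
$$u(\vdash,z)={\vdash},\quad u(z,z')=\varphi(z,z'),\quad u(z,\#)=\#\ \ (z\ne H),\quad u(\vdash,\#)=u(\#,\#)=\#\#,$$
and put $u(a,b)=\epsilon$ in all other cases.

The template has states $\chi(a)$ and $\bar a$ for each $a\in A$, and it starts in $\chi(\vdash)$. The delivery $a$ leads from $\chi(a)$ to $\bar a$. For all $a,b$, a fresh quiet path with demand $u(a,b)$ leads from $\bar a$ to $\chi(b)$. A fresh quiet path with demand $\#\#$ leads from each $\chi(b)$ to $\bar\#$. Quiet paths therefore connect all states, so (1)–(3) hold. Between consecutive deliveries $a$ and $b$, the demand either equals $u(a,b)$ or contains $\#\#$.

The input is standard, with deliveries as self-loops. After a local transition from $r$, it reaches $x^\star$ by requesting a string ${\vdash}B^iIB^j\#$, for any $i$ and $j$.

Suppose the machine halts, and choose a suitable $v=B^iIB^j$. Let links $N,N-1,\dots$ carry ${\vdash}v\#$, ${\vdash}\varphi(v)\#$, and so on, as prescribed by $u$. The marker $\#$ disappears once it follows $H$. After that, the strings shrink to $\vdash$ and then to $\epsilon$. For large $M$, link 1 is unused. Paths that agree on each link of a chain can be interleaved into a run, so $x^\star$ is reachable.

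Conversely, suppose the machine does not halt and a run ends on first reaching $x^\star$. Consider its part after $G_1$ last leaves $r$. In this part link 1 is unused, and link $N$ carries some string ${\vdash}B^iIB^j\#$. A factor $\#\#$ on a link forces a factor $\#\#$ on the next link upstream. A factor ${\vdash}v\#$, with $v\in\Gamma^*$ not ending in $H$, forces a factor ${\vdash}\varphi(v)\#$ or $\#\#$. By induction link 1 is used, a contradiction. □

**Remark 2.** The game of [7] can be played with any morphism $\mu$: delete the last letter of a string and apply $\mu$ to the rest. By (8), a string $w$ vanishes within $s$ moves if and only if $\gamma_w(s)\ge0$ for the template of $\mu$. Proposition 3 thus decides whether the battle ends, in exponential time in general and in polynomial time for nonerasing $\mu$. By Proposition 4, a battle that ends lasts at most $F_{3n+1}(n)$ moves, where $n$ bounds both $|w|$ and the size of the template.

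Consider the supply line with $k=t=3$. A station has eight states, and the depot has six. We have $f_3(1)=5$, $f_3(2)=95$ and $f_3(3)=3\cdot2^{95}-1$. By Theorem 3(a), the order $a_3a_0a_0a_0$ can be completed exactly when there are at least $3\cdot2^{95}-1$ stations.

## VI. Conclusion

We studied the one link of an isolated cycle on which the assumptions of [6] do not guarantee service. Under free changeover, reachability at the input subprocess is decidable, and without it the problem is undecidable. For single-segment rings with free changeover, exponential time suffices even though the cutoff is Ackermannian. Testbeds of primitive recursive size are therefore inadequate for this class.

We have not determined the exact complexity for templates that are not replenishing, nor the cutoff for several segments. Our decision procedures concern isolated cycles, and reachability in a whole PCN with interacting branches remains to be studied.

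## Appendix

This appendix proves the intermediate results used in Section V. The first lemma shows that no path of a subprocess does better than the capacity functions predict.

**Lemma 1.** Let $G_i$, $i\ge2$, have a path from $y$ to $y'$ with demand $v$ and string of deliveries $v'$. If $g^{i-1}_v(s)\ge0$, then
$$0\le h_{y'}(g^{i-1}_v(s))\le g^i_{v'}(h_y(s)).$$
For the template of a morphism, the second inequality is an equality.

*Proof.* The first inequality holds by definition. For the second, monotonicity reduces the claim to a single transition. For a local transition, $\rho(y')\subseteq\rho(y)$. For a request $a$, $a\rho(y')\subseteq\rho(y)$. For a delivery $b$, the state $y$ is ready, so $h_y(s)=s+1$; since $\rho(y')\subseteq\sigma(b)$, the claim follows from (8). In the template of a morphism, all these sets are singletons, so the inclusions are equalities. □

The next lemma constructs runs. Part (a) is the argument of Lemma 1 of [6]. Part (b) also covers link $N$, and it does not use (5′).

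**Lemma 2.** Let $x$ be a reachable state of an admissible ring, and let $1\le i\le N$. Let $\pi$ be a quiet path of $G_{i+1}$ from its current state, with demand $w$. In each of the following cases, there is a run from $x$ in which $G_{i+1}$ follows $\pi$, and which ends as soon as $\pi$ does.

(a) If $i<N$, there is such a run in which only $G_1,\dots,G_{i+1}$ move.

(b) If $g^i_w(c_i(x))\ge0$, there is such a run in which only $G_2,\dots,G_{i+1}$ move, and whose final state $x'$ satisfies $c_i(x')\ge g^i_w(c_i(x))$.

*Proof.* We use induction on $i$ and treat the transitions of $\pi$ one at a time. Local transitions are immediate, so consider a request $a$.

(a) If $i=1$, then $G_1$ reaches $\chi(a)$ by (5′). Otherwise, (3′) gives a quiet path of $G_i$ to $\chi(a)$, which is executed by induction. Then $a$ occurs.

(b) Let $c$ be the current value of $c_i$. Since $g^i_a(c)\ge0$, we have $c\ge1$, and so $i\ge2$. By Definition 2, $G_i$ has a quiet path to a ready state whose demand $v$ satisfies $g^{i-1}_v(c_{i-1})=c-1$. Execute this path by induction. Afterwards $c_{i-1}\ge c-1$.

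By (3′) and (7), $G_i$ now reaches $\chi(a)$ by local events. Execute $a$, choosing the target $y$ that maximizes $h_y(c-1)$. By (8), the new value of $c_i$ is at least $g^i_a(c)$. □

From now on we use the notation of Section IV-C. The next proposition shows that a small loss of capacity does not grow when the capacity is increased by $p$.

**Proposition 1.** If $\gamma_w(s)\ge s-\ell$ and $s\ge\theta(\ell)$, then $\gamma_w(s+p)\ge\gamma_w(s)+p$.

*Proof.* Let $Z_s$ be the set of letters with $\gamma_a(s)=s$. Then $Z_0=\emptyset$, and $a\in Z_{s+1}$ if and only if $\sigma(a)$ meets $Z_s^*$. These sets therefore increase, and they are constant for $s\ge n$. Call the letters of $Z_n$ *free*.

We first prove the statement with $p=n!$, by induction on $\ell$. Say that $(w,s)$ *shifts* if the conclusion holds. We may assume that $\gamma_w(s)=s-\ell$. If $\ell=0$, all letters of $w$ are free, and we are done.

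Let $\ell\ge1$. Starting from $w_0=w$, we construct strings $w_j$, $j\le n$, with $\gamma_{w_j}(s-j)=s-j-\ell$. Every intermediate value in these evaluations is at least $s-n-\ell\ge\theta(\ell-1)\ge n$. There are two cases.

*Two or more letters of $w_j$ lower the value.* Cut $w_j$ between two of them. Both parts shift by induction, so $(w_j,s-j)$ shifts. We stop the construction.

*Exactly one letter $e_j$ lowers the value.* The other letters are free, so $\gamma_{w_j}(x)=\gamma_{e_j}(x)$ for all $x\ge s-j$. Choose $w_{j+1}\in\sigma(e_j)$ attaining the maximum in (8) for $\gamma_{e_j}(s-j)$. Then
$$\gamma_{w_j}(x+1)\ge1+\gamma_{w_{j+1}}(x)\qquad(x\ge s-j-1),\tag{11}$$
with equality at $x=s-j-1$. So if $(w_{j+1},s-j-1)$ shifts, then $(w_j,s-j)$ shifts.

It thus suffices to find one pair $(w_j,s-j)$ that shifts. If the first case never occurs for $j\le n$, then $e_i=e_j$ for some $i<j\le n$. Put $d=j-i$. By (11), for all $x\ge s-j$,
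$$\gamma_{w_j}(x+d)=\gamma_{w_i}(x+d)\ge d+\gamma_{w_j}(x).$$
Since $d$ divides $n!$, the pair $(w_j,s-j)$ shifts.

Now let the template be replenishing. Then $\gamma_a(1)=0$ for every $a$, and induction on $s$ in (8) gives $\gamma_w(s+1)\le\gamma_w(s)+1$ for all $w$ and $s$. A rise of $n!$ over $n!$ steps therefore forces a rise of 1 at the first step. This is the statement with $p=1$. □

It follows that a sufficiently long climb can be pumped.

**Proposition 2.** Let $(e_0,s_0),\dots,(e_m,s_m)$ satisfy $e_l\in A\cup\{\bot\}$, $0\le s_l\le s_m$, $s_0\le s_m-D$ and $s_m\ge T$. Suppose that each nonzero $s_{l+1}$ equals $1+\gamma_{v_l}(s_l)$ for some string $v_l$. Then there are $i<j$ such that $e_i=e_j$, the difference $s_j-s_i$ is a positive multiple of $p$, and
$$1+\gamma_{v_l}(s_l+kp)\ge s_{l+1}+kp\qquad(i\le l<m,\ k\ge0).\tag{12}$$

*Proof.* Values rise by at most 1 per step. Hence the last visits to $s_m-D,\dots,s_m$ exist and occur in this order. Two of these $D+1=(n+1)p+1$ visits have the same letter and congruent values modulo $p$. Let their indices be $i<j$.

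From index $i$ on, all values lie in $[s_m-D,s_m]$. So $s_l\ge\theta(D+1)$ and $\gamma_{v_l}(s_l)\ge s_l-(D+1)$. Applying Proposition 1 $k$ times gives (12). □

The next two propositions use a common certificate. Let $U\subseteq A$, and let $\beta_a\ge0$ be an integer for each $a\notin U$. Call $(U,\beta)$ *closed* if, for each $a\notin U$, every $w\in\sigma(a)$ of length at most $n$ has the form $ubv$ with
$$u\in U^*,\qquad b\notin U,\qquad 1+\gamma_v(\beta_b)\le\beta_a.$$
Since $\gamma_u(s)\le s$, induction on $s$ in (8) shows that a closed pair satisfies
$$\gamma_a(\omega)\le\beta_a\qquad(a\notin U).\tag{13}$$

**Proposition 3.** Every finite $\gamma_a(\omega)$ is less than $T$. All the values $\gamma_a(\omega)$ are computable in time polynomial in $T$.

*Proof.* Call $a$ *bounded* if $\gamma_a(\omega)$ is finite. Let $Y$ be the largest finite limit, and suppose that $Y\ge T$.

Let $e$ be bounded, with $\gamma_e(x)=s\ge1$. Choose $w\in\sigma(e)$ with $s=1+\gamma_w(x-1)$. This string contains a bounded letter, since otherwise $e$ would be unbounded. Write $w=ue'v$, where $e'$ is the first bounded letter, and put $s'=\gamma_{e'}(\gamma_u(x-1))$. Then
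$$0\le s'\le Y,\qquad s=1+\gamma_v(s'),\qquad \gamma_e(\omega)\ge1+\gamma_v(\gamma_{e'}(\omega)).\tag{14}$$

Start from a bounded letter attaining $Y$, and repeat this step. The argument $x$ decreases, so the value $0$ is eventually reached. The reversed sequence satisfies the hypotheses of Proposition 2, with $s_m=Y$. For the resulting indices,
$$\gamma_{e_i}(\omega)=\gamma_{e_j}(\omega)\ge s_j\ge s_i+p.$$
By (12) and (14), $\gamma_{e_l}(\omega)\ge s_l+p$ for all $l\ge i$. For $l=m$ this gives $Y\ge Y+p$, a contradiction.

To compute the limits, tabulate $\gamma_a(s)$ for $s\le T$. Start with $U=\emptyset$ and $\beta_a=0$. Apply the following rules to letters $a\notin U$ until nothing changes, giving priority to the first.

- If $\beta_a\ge T$, or if $\sigma(a)$ meets $U^*$, add $a$ to $U$.
- If $ubv\in\sigma(a)$ with $u\in U^*$ and $b\notin U$, replace $\beta_a$ by $\max(\beta_a,1+\gamma_v(\beta_b))$.

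Throughout, the letters of $U$ are unbounded and $\beta_a\le\gamma_a(\omega)$. There are at most $n(T+1)$ changes. Each is found by searching the product of the template with $\{-1,\dots,T,\omega\}$. The final pair is closed, so it is exact by (13). □

The next proposition bounds the speed at which the limits are approached. Put $\Psi=F_{3n+1}$.

**Proposition 4.** If $|w|\le n\le t$, then $\gamma_w(\Psi(t))\ge\min(t,\gamma_w(\omega))$. Consequently $h_y(\Psi(t))\ge\min(t,h_y(\omega))$.

*Proof.* We show by induction on $j$ that, for every $t\ge n$, one of the following holds:

- (i) at least $j$ letters satisfy $\gamma_a(F_{3j}(t))\ge t$;
- (ii) all letters satisfy $\gamma_a(F_{3j}(t))\ge\min(t,\gamma_a(\omega))$.

The case $j=0$ is trivial. Assume the claim for $j$, and suppose both alternatives fail for $j+1$ at some $t$. Put $S=F_{3j+3}(t)$ and $U=\{a:\gamma_a(S)\ge t\}$. Then $|U|\le j$.

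Let $x\ge t$ satisfy $F_{3j}(x)\le S$. Alternative (ii) for $j$ and $x$ would imply (ii) for $j+1$ and $t$. So (i) holds for $j$ and $x$. Its $j$ letters lie in $U$, and hence they are all of $U$. Thus
$$\gamma_a(F_{3j}(x))\ge x\qquad(a\in U).\tag{15}$$

Put $s_0=t$ and $s_{l+1}=F_{3j+1}(s_l)$. Then $s_{nt}\le S$ and $s_{l+1}-1\ge F_{3j}^{(n)}(s_l)$. By (15),
$$\gamma_u(s_{l+1}-1)\ge s_l\qquad(u\in U^*,\ |u|\le n,\ l<nt).\tag{16}$$

For $a\notin U$ and $l\le nt$, the numbers $\gamma_a(s_l)$ lie in $[0,t-1]$ and are nondecreasing in $l$. So there is some $l<nt$ such that $\gamma_a(s_l)=\gamma_a(s_{l+1})$ for every $a\notin U$. Call this common value $\beta_a$.

Take $a\notin U$ and $w\in\sigma(a)$ with $|w|\le n$. Then $\beta_a\ge1+\gamma_w(s_{l+1}-1)$. If $w\in U^*$, then (16) would give $\beta_a>t$. So $w=ubv$ with $u\in U^*$ and $b\notin U$, and (16) gives $\beta_a\ge1+\gamma_v(\beta_b)$. Hence $(U,\beta)$ is closed. By (13), alternative (ii) holds for $j+1$ and $t$, a contradiction.

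There are at most $n$ letters, so for $j=n$ either alternative gives (ii). Composing along $w$ yields
$$\gamma_w\big(F_{3n}^{(|w|)}(t)\big)\ge\min(t,\gamma_w(\omega)).$$
Finally, $F_{3n}^{(|w|)}(t)\le\Psi(t)$. The statement for $h_y$ follows because its maximum is attained on strings of length at most $n$. □

The last lemma turns walks in the limit graph into lineages of one common length.

**Lemma 3.** Let $M\ge M_0$ and $q=M_0!$. A short $M$-plausible plan is feasible at length $M+d$, where $d=Mq\,\Psi^{(M+1)}(K)$.

*Proof.* Put $t=\Psi(K)$. A walk of length $M$ from $(a,0)$ to $(b,s)$ spells a lineage from $b$ to $a$, read from link 1 onward. We lengthen this lineage by exactly $d$, so that its value is at least $\min(t,s)$. Doing this for every round gives (10): directly if $s$ is finite, and by Proposition 4 if $s=\omega$.

If the walk never has the value $\omega$, its values are exact. It contains a cycle of length at most $M_0$, and this length divides $d$. Repeating the cycle gives the required lineage.

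Otherwise, call an arc from $K$ to $\omega$ a *jump*. The maximal stretch of finite values before a jump starts at a value of at most $T$. Apply Proposition 2 to this stretch, with final value $K+1$, to obtain indices $i<j$. Remove the cycles from a copy of the walk between $i$ and $j$. The result is a block of at most $M_0$ descents that returns to the letter $e_i$. By (12), for every $k\ge0$, it takes any value of at least $s_i+kp$ to a value of at least $s_j+kp$. Again by (12), each copy of this block inserted at index $j$ raises the guaranteed value after the jump by at least 1.

There are at most $M$ jumps. Divide $d$ among them in multiples of $q$, giving each at least $q\,\Psi^{(M)}(t)$. Block lengths divide $q$, so each share is filled exactly by at least $\Psi^{(M)}(t)$ copies.

Now follow the lengthened lineage, and compare its actual values with those of the walk. If a finite stretch begins with an actual value at least that of the walk, this remains true along the stretch. Just after the next jump, the actual value is then at least $\Psi^{(M)}(t)$. By Proposition 4, after $l$ further arcs leaving nodes of value $\omega$, the actual value is at least the minimum of $\Psi^{(M-l)}(t)$ and the value of the walk. Since $\Psi^{(M-l)}(t)\ge t\ge K$, the next finite stretch again begins with an actual value at least that of the walk. By induction, the final value is at least $\min(t,s)$. □
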